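# Position Tracking of a Triaxial Spacecraft with $k$ Rogue Thrusters: The Minimum Number of Thrusters Is $2k+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failed thruster may fire unpredictably, and the controller may not know that it has failed. We determine how many one-way, body-fixed thrusters a rigid spacecraft needs to keep tracking position references when any $k\ge1$ of them behave arbitrarily. For three distinct moments of inertia, zero initial angular velocity and freely chosen thruster placements and ratings, the minimum is $2k+1$. With this number, a sampled on-off controller that is not told the failures follows every reference of sufficiently small acceleration to any prescribed accuracy. It does so by making the spacecraft tumble. The error is $O(\Omega^{-2})$ at angular momentum $\Omega$, and this order is optimal for layouts with at most $3k$ thrusters. The proof rests on an averaged criterion for control authority, which for planar vehicles is necessary and sufficient apart from a boundary case. In particular, the planar model of the ATMOS platform tolerates any three rogue thrusters.

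## I. Introduction

A spacecraft that can still follow a path after its thrusters malfunction can be serviced or removed from orbit. Thrusters are expensive, so the basic design question is how many are needed to survive a given number of failures.

Crouch [2] characterized attitude controllability with few reversible torques. Fault-tolerant layouts have been optimized in [3], [4], for thrusters that stop producing force. Stöckner, Roque, Charitidou and Dimarogonas [1] allow thrusters to be stuck open. Following an idea used for damaged quadcopters [5], they spin the vehicle so that the uncompensated force only produces a small circular motion. Their Model Predictive Control scheme needs constant, known failures, at least six working thrusters, and torque authority in all directions.

Actuators with arbitrary time-varying outputs are studied by Bouvier and Ornik [6], and for spacecraft in [7]. There the faulty inputs are measured and counteracted by the remaining actuators. For driftless linear systems in $\mathbb R^d$ with energy-bounded inputs, [6] shows that one such failure requires $2d+1$ actuators, and leaves the minimum for several failures open. Instantaneous compensation is also costly for a spacecraft. Keeping authority over all forces and torques after any $k$ stuck thrusters takes at least $\max(2k+7,\,3k+1)$ thrusters, and the weaker assumption of [1] still takes at least $3k+1$ (Remark 1).

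We show that a bare majority of healthy thrusters is enough for position tracking. The result holds for a triaxial spacecraft that starts without rotation, a suitably designed layout, and references of small acceleration. For example, three thrusters suffice even if an unknown one of them is operated by an adversary. On a tumbling body, a healthy thruster need not oppose a rogue one at each instant, because it can undo the effect at a later attitude. We quantify this by an averaged margin (Theorems 1 and 2). We then construct $2k+1$ thrusters with positive margin, together with a spin-up maneuver that the rogue thrusters cannot prevent (Theorem 3).

Averaging of fast oscillations is an established tool in control [8] and differential games [9], and our feedback is of sliding-mode type [10]. The lower bound $2k+1$ is a symmetry argument of the kind used for attacked sensors [11]. The bound $3k+1$ uses a result of McMullen and Shephard [12]. To our knowledge, the tracking criterion and the attainability of $2k+1$ are new.

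*Notation.* The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $x^\times y=x\times y$. We write $y^\pm=\max(\pm y,0)$. A function *changes sign* if it takes a positive and a negative value.

## II. Background

We use the rigid-body model of [1], with the mass normalized to one:

$$
\dot p=v,\qquad \dot v=R\sum_{i=1}^n u_if_i,\qquad \dot R=R\,\omega^\times,\qquad \dot M=M\times\omega+\sum_{i=1}^n u_i\tau_i. \tag{1}
$$

Here $p,v\in\mathbb R^3$ are the position and velocity, and $R\in SO(3)$ maps body to global coordinates. The body angular momentum is $M$, and $\omega=AM$, where $A$ is the inverse inertia matrix. Thruster $i$ is mounted at $r_i$ and has throttle $u_i\in[0,1]$, full force $f_i$ and torque $\tau_i=r_i\times f_i$. The wrenches $(f_i,\tau_i)$ form the *layout*. The ratings $\|f_i\|$ may differ. Throughout, $G$ is an upper bound for $\sum_i(\|f_i\|+\|\tau_i\|)$.

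**Assumption 1.** The spacecraft is triaxial: $A=\operatorname{diag}(a_1,a_2,a_3)$ with $0<a_1<a_2<a_3$.

**Assumption 2.** The reference $\chi:\mathbb R_{\ge0}\to\mathbb R^3$ has a Lipschitz derivative, and $\|\ddot\chi\|\le\bar a$ almost everywhere.

A *controller* has a sampling period $\delta>0$. At each multiple of $\delta$ it computes commands from the past and present values of the state, $\chi$ and $\dot\chi$, and holds them for one period. The thrusters in a set $S$ are *rogue*: their throttles are arbitrary measurable signals with values in $[0,1]$. The other thrusters obey the commands. The controller is given neither $S$ nor the rogue signals. This model includes stuck, dead, degraded and intermittent thrusters. It also includes failures at unknown times, since a rogue thruster may obey for a while.

The goal is

$$
\sup_t\|\omega(t)\|\le\bar\omega,\qquad \limsup_{t\to\infty}\|p(t)-\chi(t)\|\le r_s. \tag{2}
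$$

A layout is *$k$-resilient* if there is $\bar a>0$ with the following property. For every $r_s>0$ there are a controller and a finite $\bar\omega$ such that (2) holds for all $|S|\le k$, all rogue signals, all references satisfying Assumption 2, and all initial states with $M(0)=0$.

**Problem 1.** Find the least number of thrusters in a $k$-resilient layout, and a controller for such a layout.

## III. Control Design

We first describe the free tumbling motion, then measure the authority that the healthy thrusters have along it, and finally define the feedback.

### A. Tumbling Dynamics

For $M\ne0$ let $\mu=M/\|M\|$, $\nu=R\mu$ and $X=(R,\mu)$. The *free motion* with unit momentum is

$$
\dot R=R(A\mu)^\times,\qquad \dot\mu=\mu\times A\mu. \tag{3}
$$

Fix $\lambda\in(a_1,a_3)\setminus\{a_2\}$. The unit vectors with $\mu^TA\mu=\lambda$ form two closed curves $\pm\gamma$, called polhodes. Each spans $\mathbb R^3$ and is traversed with a period $T_\gamma$. Since (3) preserves $\nu$, it preserves the tori

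$$
\mathbb T_\nu=\{(R,\mu):\ \mu\in\gamma,\ R\mu=\nu\}.
$$

In one period the body turns about $\nu$ by the angle $\Theta=\lambda T_\gamma-\Sigma$, where $\Sigma$ is the signed area enclosed by $\gamma$ [13]. We call $\gamma$ *nonresonant* if $\Theta/2\pi$ is irrational. On each side of $a_2$, $\Theta$ is analytic in $\lambda$ and unbounded as $\lambda\to a_2$. Hence all but countably many polhodes are nonresonant.

The average of a function $y$ on $\mathbb T_\nu$ is

$$
\langle y\rangle=\frac1{2\pi T_\gamma}\int_0^{T_\gamma}\!\!\int_0^{2\pi}y\big(\exp(\phi\nu^\times)R(t),\mu(t)\big)\,d\phi\,dt,
$$

computed along any free motion in $\mathbb T_\nu$.

### B. Averaged Authority

Let $\|M\|_\lambda=(M^TAM/\lambda)^{1/2}$. The variables $z=(v,\|M\|,\|M\|_\lambda)\in\mathbb R^5$ are constant when no thruster fires. By (1),

$$
\dot z=\sum_iu_ig_i(X),\qquad g_i(X)=\Big(Rf_i,\ \mu^T\tau_i,\ \frac{\mu^TA\tau_i}{\sqrt{\lambda\,\mu^TA\mu}}\Big).
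$$

For $\zeta=(\xi,\alpha,\beta)\in\mathbb R^3\times\mathbb R\times\mathbb R$, put $y_i=\zeta^Tg_i(X)$. The largest value of $\zeta^T\dot z$ that the healthy thrusters can guarantee is

$$
H_S(\zeta,X)=\sum_{i\notin S}y_i^+-\sum_{i\in S}y_i^-.
$$

We define the *margin* of the layout on $\gamma$ as

$$
\eta_S=\min_{\|\zeta\|=1}\langle H_S(\zeta,\cdot)\rangle .
$$

By rotational symmetry, $\eta_S$ does not depend on $\nu$. It is also the same for $\gamma$ and $-\gamma$, because $\mu\mapsto-\mu$ only reverses time and the signs of $\alpha,\beta$. With $N_i=\langle|y_i|\rangle$,

$$
2\langle H_S\rangle=\sum_{i\notin S}N_i-\sum_{i\in S}N_i+\sum_{i}\langle y_i\rangle. \tag{4}
$$

Write $\xi=\xi_\parallel\nu+\xi_\perp$ with $\xi_\perp\perp\nu$. For fixed $\mu\in\gamma$, the function $y$ belonging to a wrench $(f,\tau)$ is

$$
y=\mu^Tc+\|\xi_\perp\|\,\|\mu\times f\|\cos(\phi-\phi_0),\qquad c=\xi_\parallel f+\alpha\tau+\frac\beta\lambda A\tau, \tag{5}
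$$

for some phase $\phi_0$. If $f\neq0$, then $y$ vanishes on the whole torus only when $c=0$ and $\xi_\perp=0$. Therefore

$$
\det(f,\tau,A\tau)\ne0\quad\Longrightarrow\quad\langle|y|\rangle>0\ \text{ for all }\zeta\ne0. \tag{6}
$$

### C. Relay Controller

Given a desired value $z_d=(v_d,\ell,\ell)$, let $\zeta=z_d-z$. At each sampling instant the controller commands

$$
u_i=1\ \text{ if }\ \zeta^Tg_i(X)>0,\qquad u_i=0\ \text{ otherwise}. \tag{7}
$$

This law does not involve $S$. It is started at a sampling instant $t_0$ at which $M$ lies in a set

$$
\mathcal E(\ell_0)=\{M:\ \|M\|\ge\ell_0,\ |\psi(M)|\le1/\|M\|\},\qquad \psi(M)=\|M\|-\|M\|_\lambda .
$$

The signal $z_d$ has parameters $\eta,\Omega,\kappa>0$. At first $v_d=v(t_0)$, while $\ell$ rises from $\|M(t_0)\|$ at the rate $\eta/8$ until it reaches $\Omega$ at a time $t_1$. Afterwards

$$
\ell=\Omega,\qquad v_d=\dot{\tilde\chi}-\kappa(p-\tilde\chi). \tag{8}
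$$

Here $\tilde\chi(t_1)=p(t_1)$ and $\dot{\tilde\chi}(t_1)=v(t_0)$, so $z_d$ is continuous. The offset $\tilde\chi-\chi$ is planned at time $t_1$ to have acceleration at most $\eta/16$ and to vanish after a finite time.

## IV. Theoretical Analysis

We analyze (7) for a general layout in Secs. IV-A and IV-B. We construct the minimal layout and its spin-up in Secs. IV-C and IV-D, and solve Problem 1 in Sec. IV-E. Assumption 1 is in force except in Theorem 2. All proofs are in the Appendix.

### A. Inner Loop

**Lemma 1.** *Let $\gamma$ be nonresonant and $\sigma>0$. There are $T\ge1$ and $\rho,\ell_*>0$, depending only on $A,\gamma,G,\sigma$, with the following property. Suppose a solution of (1) has $\|M(t)\|\ge\ell_*$ and $\operatorname{dist}(\mu(t),\gamma)\le\rho$. Let $I$ be an interval of length $T/\|M(t)\|$ with endpoint $t$. Then, for all $S$ and all unit $\zeta$, the mean of $H_S(\zeta,X(\cdot))$ over $I$ is within $\sigma$ of its average on $\mathbb T_{\nu(t)}$.*

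**Lemma 2.** *Let $\gamma$ be nonresonant and $0<\eta\le1$. There are $C,\ell_0,\delta_0>0$ with $\ell_0^2\ge C$, depending only on $A,\gamma,G,\eta$, with the following property. Let $\eta_S\ge\eta$, and let $z_d$ be $\eta/4$-Lipschitz on $[t_0,t_2]$ with $\ell_0\le\ell\le\delta_0/\delta$. If $\|\zeta(t_0)\|\le1/\ell(t_0)$, then (7) gives $\|\zeta\|<C/\ell$ on $[t_0,t_2]$ for every rogue signal.*

### B. Tracking Criterion

**Theorem 1.** *Let $\gamma$ be nonresonant.*

*(i) For $0<\eta\le1$, take $C,\ell_0,\delta_0$ from Lemma 2. Let Assumption 2 hold with $\bar a\le\eta/16$, and let*

$$
M(t_0)\in\mathcal E(\ell_0),\qquad \Omega\ge\|M(t_0)\|,\qquad \delta\le\delta_0/\Omega,\qquad \kappa=\eta\Omega/(16C).
$$

*Then, for every $S$ with $\eta_S\ge\eta$ and every rogue signal, the controller of Sec. III-C keeps $\|M\|\le2\Omega$. After a finite time,*

$$
\|p-\chi\|\le\frac{16C^2}{\eta\,\Omega^2}.
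$$

*(ii) Let $\eta_S<0$, $r_s>0$ and $\chi=0$. There are $\rho,\ell_*>0$ such that no controller, even one that knows $S$, guarantees (2) while keeping $\|M\|\ge\ell_*$ and $\operatorname{dist}(\mu,\gamma)\le\rho$ for all large $t$.*

Part (ii) concerns only controllers that tumble near $\gamma$. In the plane this restriction can be removed. There $p,v,f_i\in\mathbb R^2$, the attitude is an angle $\theta$, and $M,\tau_i,A$ are scalars. We define $\eta_S$ using $z=(v,M)$, $g_i=(R_\theta f_i,\tau_i)$ and the uniform average over $\theta$.

**Theorem 2.** *A planar layout is $k$-resilient if $\eta_S>0$ for all $|S|\le k$. It is not $k$-resilient if $\eta_S<0$ for some $|S|\le k$.*

### C. Thruster Layout

An odd number of one-way thrusters causes a parity problem. Suppose that $n=2k+1$ and that, for some $\zeta\neq0$, no $y_i$ changes sign. Then at most $k$ thrusters push in one of the two directions, and all of these may fail. The next lemma rules this out.

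Choose $\vartheta\in(0,\pi/2)$ with

$$
(a_3-a_1)\sin^2\vartheta<(a_2-a_1)\cos^2\vartheta, \tag{9}
$$

and set

$$
r=(0,-\sin\vartheta,\cos\vartheta),\qquad f'=e_1,\qquad \tau'=r\times f'=(0,\cos\vartheta,\sin\vartheta).
$$

Let $\gamma$ be the polhode through $\tau'$. After a small change of $\vartheta$ it is nonresonant.

**Lemma 3.** *There is a force $f$ such that the wrenches $w=(f,\tau)$, with $\tau=r\times f$, and $w'=(f',\tau')$ have the following properties. Here $y,y'$ denote their functions (5).*

*(a) For every $\zeta\ne0$, neither $y$ nor $y'$ vanishes identically, and at least one of them changes sign.*

*(b) The torques $\tau,\tau'$ are linearly independent, and $\dot M=M\times AM+x\tau$ with $|x|\le1$ is controllable on $\mathbb R^3$.*

For $\varepsilon>0$, we mount $n=2k+1$ thrusters at the point $r$, with wrenches

$$
\underbrace{w-\varepsilon w'}_{k\text{ thrusters}},\qquad \underbrace{-w-\varepsilon w'}_{k\text{ thrusters}},\qquad \underbrace{4k\varepsilon\,w'}_{\text{thruster }n}. \tag{10}
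$$

Each thruster can be moved along its line of action without changing its wrench.

**Proposition 1.** *There are $\varepsilon_0>0$ and $\eta_0\in(0,1]$ such that, for $0<\varepsilon\le\varepsilon_0$ and $|S|\le k$, layout (10) has $\eta_S>0$. If moreover $n\in S$, then $\eta_S\ge\eta_0$.*

### D. Spin-up

Theorem 1 needs a spacecraft that already tumbles. If thruster $n$ is healthy, short pulses from it produce this state.

**Lemma 4.** *For all $\bar x,\Lambda,\sigma>0$ there is a piecewise constant input $x':[0,T_0]\to\{0,\bar x\}$ such that the solution of $\dot M=M\times AM+x'\tau'$, $M(0)=0$, satisfies $\|M\|\le\Lambda$ and $|\psi(M)|\le\sigma$ on $[0,T_0]$, and $\|M(T_0)\|=\Lambda$.*

While these pulses are executed, the two strong groups in (10) hold each other in check. If the pulses are not delivered, thruster $n$ has revealed itself as rogue. The healthy strong thrusters then outnumber the rogue ones, and they complete the spin-up by Lemma 3(b).

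### E. Minimum Number of Thrusters

**Theorem 3.** *Let Assumption 1 hold and $k\ge1$. The least number of thrusters in a $k$-resilient layout is $2k+1$. More precisely:*

*(i) No layout with $n\le2k$ is $k$-resilient, even if the controller is told $S$.*

*(ii) For small $\varepsilon>0$, layout (10) is $k$-resilient. There are $\bar a,K,\Omega_0>0$ such that, for every $\Omega\ge\Omega_0$ and all sufficiently small $\delta$, an on-off controller achieves (2) from $M(0)=0$ with $\bar\omega=2a_3\Omega$ and $r_s=K/\Omega^2$.*

*(iii) The conclusion of (ii) also holds for a layout of $2k+2$ thrusters of equal rating. For this layout, $M(0)$ may range over any prescribed ball.*

*(iv) If $n\le3k$, every controller that achieves (2) for all $|S|\le k$, all rogue signals and all references satisfying Assumption 2 has*

$$
r_s\,\bar\omega^2\ge\frac{\bar a^2}{4(G+\bar a)}.
$$

Since $2k+1\le3k$, part (iv) shows that a minimal layout must spin fast to be accurate, and that the order $\Omega^{-2}$ in (ii) is optimal.

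**Remark 1.** The proof of (iv) also applies to the torques. If $n\le3k$, some $k$ stuck thrusters confine the net torque to a closed half-space through the origin. This violates Assumption 1 of [1]. Authority over all wrenches further requires $k+1$ wrenches strictly on each side of every linear hyperplane of $\mathbb R^6$. A hyperplane through five of them gives $n\ge2k+7$.

## V. Results for Existing Layouts

The criterion can be checked in closed form for both vehicles of [1]. In each, the wrenches sum to zero, so the last term of (4) vanishes.

*2D platform.* The eight ATMOS thrusters have equal ratings and equal lever arms. All $N_i$ therefore equal one number $N>0$, and

$$
\langle H_S\rangle=(4-|S|)N.
$$

By Theorem 2, the layout is 3-resilient. The three known, constant failures covered in [1] can thus be replaced by three unknown, adversarial ones. Four are impossible, by the proof of Theorem 3(i).

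*3D spacecraft.* This vehicle has inertia $\operatorname{diag}(0.2,0.3,0.25)$ in axes $x,y,z$. Up to a common factor, and with positive lever arms $d_1,d_2,d_3$, it has eight wrenches $(\pm1,0,0;\,0,\pm d_3,\pm d_1)$, four wrenches $(0,\pm1,0;\,0,0,\pm d_2)$ and four wrenches $(0,0,\pm1;\,\pm d_1,0,0)$.

A diagonal sign matrix $P$ maps $\gamma$, with its time measure, to $\pm\gamma$. By (5), replacing $(f,\tau)$ by $(Pf,P\tau)$ leaves $\langle|y|\rangle$ unchanged. Hence $N_i$ is constant on each group. With $k_x,k_y,k_z$ rogue thrusters in the three groups,

$$
\langle H_S\rangle=(4-k_x)N_x+(2-k_y)N_y+(2-k_z)N_z,
$$

and $N_x>0$ by (6). Once it tumbles fast enough on a nonresonant polhode, this spacecraft tolerates every rogue set with $k_x\le3$, $k_y\le2$ and $k_z\le2$. This includes all pairs and some sets of seven. In comparison, the loss of thrusters 14 and 15 already violates Assumption 1 of [1].

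## VI. Conclusions and Future Work

For a triaxial spacecraft that starts without rotation, $2k+1$ well-chosen thrusters are necessary and sufficient to track slowly accelerating references despite $k$ rogue ones. The construction uses unequal ratings. One more thruster allows equal ratings and any bounded initial rotation. We do not know whether $2k+1$ thrusters suffice under either of these requirements.

We have not estimated the constants, and the model ignores propellant use, measurement noise and structural limits on spin. Optimizing the margin under such limits, and combining the relay with a predictive outer loop, are natural next steps.

## References

[1] R. Stöckner, P. Roque, M. Charitidou and D. V. Dimarogonas, "Fault-tolerant model predictive control for spacecraft," *IEEE Conf. Decision and Control*, 2025. arXiv:2509.02527.

[2] P. E. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Autom. Control*, vol. 29, 1984.

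[3] R. S. Sánchez Peña, R. Alonso and P. A. Anigstein, "Robust optimal solution to the attitude/force control problem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 36, 2000.

[4] Y. Yoshimura and H. Kojima, "Optimization of fault-tolerant thruster configurations for satellite control," arXiv:2609.27839.

[5] M. W. Mueller and R. D'Andrea, "Stability and control of a quadrocopter despite the complete loss of one, two, or three propellers," *IEEE Int. Conf. Robotics and Automation*, 2014.

[6] J.-B. Bouvier and M. Ornik, "Designing resilient linear driftless systems," arXiv:2006.13820.

[7] J.-B. Bouvier, H. Panag, R. Woollands and M. Ornik, "Resilient trajectory tracking to partial loss of control authority over actuators with actuation delay," preprint, 2023.

[8] A. Bombrun and J.-B. Pomet, "The averaged control system of fast-oscillating control systems," *SIAM J. Control Optim.*, vol. 51, 2013.

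[9] V. Gaitsgory, "Limit Hamilton–Jacobi–Isaacs equations for singularly perturbed zero-sum differential games," *J. Math. Anal. Appl.*, vol. 202, 1996.

[10] V. I. Utkin, "Variable structure systems with sliding modes," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[11] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] P. McMullen and G. C. Shephard, "Diagrams for centrally symmetric polytopes," *Mathematika*, vol. 15, 1968.

[13] R. Montgomery, "How much does the rigid body rotate? A Berry's phase from the 18th century," *Amer. J. Phys.*, vol. 59, 1991.

[14] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

## Appendix: Proofs

We use Landau's inequality, which follows from Taylor's formula:

$$
\|\ddot q\|\le B,\quad \limsup_{t\to\infty}\|q\|\le r_s\quad\Longrightarrow\quad\limsup_{t\to\infty}\|\dot q\|\le2\sqrt{Br_s}. \tag{11}
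$$

In the impossibility proofs, rogue signals and references are generated along the closed-loop solution. Controllers are sampled and causal, so this is well defined. Fixing the resulting signals in advance reproduces the same solution.

**Proof of Lemma 1.** The return map of (3) to a circle $\{\mu=\text{const}\}$ in $\mathbb T_\nu$ is an irrational rotation. By Weyl's equidistribution theorem, the time means of a continuous function converge to its average, uniformly in the initial point. By the Arzelà–Ascoli theorem, the convergence is uniform over functions with a common bound and Lipschitz constant. By rotational symmetry it is uniform in $\nu$. The functions $H_S(\zeta,\cdot)$ with $\|\zeta\|=1$ have such bounds, depending only on $A$ and $G$. Choose $T\ge1$ so that their means over free motions of duration $T$ are within $\sigma/2$ of their averages.

On $I$, the norm $\|M\|$ changes by at most $GT/\|M(t)\|$. Rescale time by the factor $\|M(t)\|$. Then $X$ solves (3), up to an error $O(T/\ell_*^2)$, on an interval of length $T$. Also, $X(t)$ is within $O(\rho)$ of $\mathbb T_{\nu(t)}$. By Grönwall's inequality, for small $\rho$ and large $\ell_*$, the solution stays so close to a free motion on this torus that the two means differ by at most $\sigma/2$. ∎

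**Proof of Lemma 2.** Take $T,\rho,\ell_*$ from Lemma 1 with $\sigma=\eta/4$, valid for both $\gamma$ and $-\gamma$. The signal $\zeta$ has a Lipschitz constant $L$ depending only on $A,G$. We choose first $\delta_0\le1$ small and $C\ge12LT+4$ large, and then $\ell_0$ large.

Suppose that $t^*$ is the first time at which $\ell\|\zeta\|=C$, and put $\bar\ell=\ell(t^*)$. For $t\ge t_0$ in $I'=[t^*-3T/\bar\ell,\,t^*]$,

$$
\|\zeta(t)-\zeta(t^*)\|\le3LT/\bar\ell,\qquad |\ell(t)-\bar\ell|\le T/\bar\ell .
$$

For large $\ell_0$ this gives $\ell\|\zeta\|\ge C/2>1$ at these times. Hence $I'$ lies entirely after $t_0$. On $I'$, the direction $\hat\zeta=\zeta/\|\zeta\|$ is within $6LT/C$ of $\hat\zeta(t^*)$.

On $I'$, both $\|M\|$ and $\|M\|_\lambda$ are within $C/\ell$ of $\ell$. For large $\ell_0$ it follows that $\ell_*\le\bar\ell/2\le\|M\|\le2\bar\ell$, and that $\mu$ is within $\rho$ of $\gamma$ or $-\gamma$. Let $h=T/\|M(t^*)\|$ and $I=[t^*-h,t^*]$.

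For $t\in I$, let $t'$ be the latest sampling instant. Since $\delta\le\delta_0/\bar\ell$, we have $t'\in I'$ and $X(t)-X(t')=O(\delta_0)$. Whatever the rogue thrusters do, (7) gives

$$
\sum_iu_i(t)\,\hat\zeta(t')^Tg_i(X(t'))\ge H_S(\hat\zeta(t'),X(t')).
$$

Consequently, almost everywhere on $I$,

$$
\frac{d}{dt}\|\zeta\|\le\frac\eta4-H_S(\hat\zeta(t^*),X(t))+O(T/C+\delta_0),
$$

with an implied constant depending only on $A,G$. Choose $C$ and $\delta_0$ to make the last term at most $\eta/4$. By Lemma 1, the mean of the $H_S$ term over $I$ is at least $3\eta/4$. Hence

$$
\|\zeta(t^*-h)\|\ge C/\bar\ell+\eta h/4 .
$$

Also $\ell(t^*-h)\ge\bar\ell-\eta h/4$. The product of these two bounds is

$$
C+\frac{\eta h}4\Big(\bar\ell-\frac C{\bar\ell}-\frac{\eta h}4\Big),
$$

which exceeds $C$ for large $\ell_0$. This contradicts the choice of $t^*$. ∎

**Proof of Theorem 1.** (i) We have $\|\zeta(t_0)\|=|\psi(M(t_0))|\le1/\ell(t_0)$, and $\|\dot z_d\|\le\sqrt2\,\eta/8$ on $[t_0,t_1]$. So Lemma 2 applies on this interval.

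After $t_1$, the error $\tilde p=p-\tilde\chi$ satisfies

$$
\dot{\tilde p}=-\kappa\tilde p-(v_d-v),\qquad \tilde p(t_1)=0.
$$

As long as $\|\zeta\|\le C/\Omega$, this implies $\|\tilde p\|\le C/(\kappa\Omega)$ and $\|\dot{\tilde p}\|\le2C/\Omega$. Then, by (8),

$$
\|\dot v_d\|\le\eta/8+2\kappa C/\Omega=\eta/4 .
$$

If there were a first time $t_2>t_1$ with $\|\zeta\|=C/\Omega$, Lemma 2 on $[t_0,t_2]$ would give a contradiction. So these bounds hold for all time. The claims follow because $\tilde\chi=\chi$ eventually and $\|M\|\le\ell+C/\ell\le2\Omega$.

(ii) Put $\eta=-\eta_S$, and let the unit vector $(\xi_0,\alpha,\beta)$ attain the margin on $\mathbb T_{\nu_0}$. Apply Lemma 1 with $\sigma=\eta/4$, and call a state *good* if it satisfies the hypotheses there. Divide time into consecutive windows. A window that starts at a good state has length $h=T/\|M\|$. Any other window has length one, and the rogue thrusters are off in it. The windows do not accumulate, since $\|M\|$ grows at most linearly.

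In a good window use $\zeta=(\xi,\alpha,\beta)$, where $\|\xi\|=\|\xi_0\|$ and $\xi^T\nu=\xi_0^T\nu_0$ at its start. Then $\langle H_S\rangle=-\eta$. Between consecutive good windows, update $\xi$ by the smallest rotation that takes the old $\nu$ to the new one. Since $\|\dot\nu\|\le G/\|M\|$, this changes $\xi$ by at most $2Gh/\ell_*$ for large $\ell_*$.

Let each rogue thruster fire when $y_i<0$, sampled so finely that $\zeta^T\dot z\le H_S(\zeta,X)+\eta/4$. By Lemma 1, $\zeta^Tz$ falls by at least $\eta h/2$ during the window.

Suppose that (2) holds and that all late states are good. By (11), eventually $\|v\|\le3\sqrt{Gr_s}$. After enlarging $\ell_*$, each late update of $\xi$ raises $\zeta^Tz$ by at most $\eta h/4$. Thus $\zeta^Tz\to-\infty$, although $z$ is bounded. ∎

**Proof of Theorem 2.** In the plane, the free motion is uniform rotation. Lemmas 1 and 2 and Theorem 1(i) hold with the same proofs, with $X=\theta$, $z_d=(v_d,\ell)$ and no condition on $\mu$ or $\psi$. Suppose $\eta_S\ge\eta>0$ for all $|S|\le k$. Taking $\zeta=(0,1)$ shows that commanding exactly the thrusters with $\tau_i>0$ gives $\dot M\ge\eta$. So $M$ reaches $\ell_0$ in finite time, and Theorem 1(i) then gives resilience.

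Conversely, let $\zeta=(\xi,\alpha)$ be a unit vector with $\langle H_S\rangle=-\eta<0$. Choose $\theta_0$ with $H_S(\zeta,\theta_0)\le-\eta$, and put $b=R_{\theta_0}^T\xi$. Fix a large $\ell_*$, and consider each unit time interval in turn.

If $|M|\ge\ell_*$ at its start, the rogue thrusters act as in the preceding proof, with this constant $\zeta$. The incomplete last window costs $O(T/\ell_*)$. So $\xi^Tv+\alpha M$ falls by at least $\eta/3$.

Otherwise, rogue thruster $i$ is held on if $b^Tf_i+\alpha\tau_i<0$, and off if not. Then $\sum_iu_i(b^Tf_i+\alpha\tau_i)\le-\eta$. So $(R_\theta b)^Tv+\alpha M$ falls by at least $\eta-O(\ell_*\sup\|v\|)$, with the supremum taken over the interval.

Take $\chi=0$ and $r_s$ small. If (2) held, then by (11), $\alpha M$ would eventually fall by at least $\eta/4$ in every unit interval. This is impossible for bounded $M$. ∎

**Proof of Lemma 3.** The polhode $\gamma$ surrounds $e_3$. It is invariant, with its time measure, under sign changes of $\mu_1$ and of $\mu_2$. Hence $\langle\mu_1\rangle=\langle\mu_2\rangle=0$.

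First take $f=e_2$. Then $\tau=-\cos\vartheta\,e_1$, and in (5)

$$
c=\big(-(\alpha+\beta a_1/\lambda)\cos\vartheta,\ \xi_\parallel,\ 0\big).
$$

Thus $\langle y\rangle=0$. If $y$ does not change sign, it therefore vanishes identically. This forces $\xi=0$ and $\alpha=-\beta a_1/\lambda$, with $\beta\ne0$. In that case

$$
y'=(\beta/\lambda)\,\mu^T(A-a_1I)\tau'.
$$

At the points $(0,\pm\cos\vartheta,\sin\vartheta)$ of $\gamma$, this equals

$$
(\beta/\lambda)\big[\pm(a_2-a_1)\cos^2\vartheta+(a_3-a_1)\sin^2\vartheta\big].
$$

These two values have opposite signs by (9). So for each unit $\zeta$, one of $y,y'$ changes sign. This condition is open in $(\zeta,f)$ and the unit sphere is compact, so it holds for all $f$ near $e_2$. The same is true of the independence of $\tau$ and $\tau'$.

Put $q=\tau\times A\tau$, and consider the two polynomials in $f$

$$
P_1=\det(f,\tau,A\tau),\qquad P_2=\det(\tau,\ q,\ \tau\times Aq+q\times A\tau).
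$$

At $f=e_1$ we have $\tau=\tau'$ and $q=q_1e_1$, with $q_1=(a_3-a_2)\sin\vartheta\cos\vartheta\ne0$. There $P_1=q_1$ and $P_2=-q_1^2\,\tau^T(A-a_1I)\tau\ne0$. Neither polynomial vanishes identically, so we can choose $f$ near $e_2$ with $P_1P_2\ne0$. Now (6), applied to $w$ and $w'$, completes (a).

For (b) we use the following theorem [2], [14, Ch. 4]. An analytic control-affine system on a connected manifold, with controls in a symmetric interval, is controllable if its drift is Poisson stable and its vector fields generate a Lie algebra of full rank at every point. The drift $M\times AM$ preserves volume and all balls centered at the origin, so it is Poisson stable. Double brackets with the drift produce the constant fields $q$ and $\tau\times Aq+q\times A\tau$. Together with $\tau$ they span $\mathbb R^3$, because $P_2\ne0$. ∎

**Proof of Proposition 1.** For unit $\zeta$, write $N=\langle|y|\rangle$, $N'=\langle|y'|\rangle$ and $N_\pm=\langle|y\mp\varepsilon y'|\rangle$. By Lemma 3(a) and compactness, $N$ has a positive lower bound. So $4k\varepsilon N'\le\min(N_+,N_-)$ for all unit $\zeta$ if $\varepsilon$ is small.

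If $n\in S$, at most $k-1$ of the other $2k$ thrusters are rogue. Then (4) gives $\langle H_S\rangle\ge N-O(\varepsilon)$, which proves the second claim.

For any $|S|\le k$, we have $\sum_{i\in S}N_i\le k\max(N_+,N_-)$. The wrenches (10) sum to $2k\varepsilon w'$. Hence (4) gives

$$
2\langle H_S\rangle\ge k\big(2\varepsilon N'-|N_+-N_-|\big)+2k\varepsilon\big(N'-|\langle y'\rangle|\big).
$$

Both brackets are nonnegative by the triangle inequality. If $y'$ changes sign, the second is positive.

Otherwise $y$ changes sign. The function $y'$ is analytic and not identically zero on a connected torus, so it vanishes on no open set. Therefore

$$
|y+\varepsilon y'|-|y-\varepsilon y'|=2\operatorname{sgn}(yy')\min(|y|,\varepsilon|y'|)
$$

changes sign. This function is continuous and bounded in modulus by $2\varepsilon|y'|$. Thus $|N_+-N_-|<2\varepsilon N'$, and the first bracket is positive. Compactness of the unit sphere gives $\eta_S>0$. ∎

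**Proof of Lemma 4.** Along the solution, $\dot\psi=x'\,d(\mu)$, where

$$
d(\mu)=\mu^T\tau'-\frac{\mu^TA\tau'}{\sqrt{\lambda\,\mu^TA\mu}}.
$$

By the Cauchy–Schwarz inequality, each of the two terms attains its maximum $1$ on the unit sphere at $\mu=\tau'$. Hence $|d(\mu)|\le K_0\|\mu-\tau'\|^2$ for a constant $K_0$.

Fix a small $b>0$. Start with $x'=\bar x$, so that $\mu(0^+)=\tau'$. Switch off when $\|\mu-\tau'\|$ reaches $b$, and switch on again when it has fallen to $b/2$. Stop when $\|M\|=\Lambda$.

During a burn, $\frac d{dt}\|M\|\ge\bar x/2$ and $|\dot\psi|\le2K_0b^2\frac d{dt}\|M\|$. During a coast, $\|M\|$ and $\psi$ are constant. Thus

$$
|\psi(M)|\le2K_0b^2\|M\|
$$

throughout, and so $\mu^TA\mu=\lambda+O(b^2)$. Every coast therefore follows a periodic orbit that passes within $O(b^2)$ of $\tau'$. For small $b$, it ends in finite time.

After the first burn, $\|M\|$ lies between two positive constants, so $\dot\mu$ is bounded. The durations of completed burns are then bounded below, and finitely many burns reach $\|M\|=\Lambda$. It remains to take $2K_0b^2\Lambda\le\sigma$. ∎

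**Proof of Theorem 3.**

(i) Split the thrusters into two sets $S_1,S_2$ of size at most $k$. Drive $S_1$ by a controller that handles the rogue set $S_2$, with reference $0$. Drive $S_2$ by a controller that handles the rogue set $S_1$, with reference $3r_se_1$. Each controller sees an admissible rogue signal. By (2), $p$ is asymptotically within $r_s$ of two points at distance $3r_s$, which is impossible.

(ii) By Proposition 1 and Theorem 1(i), it remains to steer $M$ from $0$ into a suitable set $\mathcal E$ without knowing $S$.

*Step 1: two auxiliary relays.* Let $U_+,U_-\in[0,k]$ be the total throttles of the two strong groups in (10). The net wrench is $xw+x'w'$, where

$$
x=U_+-U_-,\qquad x'=\varepsilon(4ku_n-U_+-U_-).
$$

Put $j=k-|S\setminus\{n\}|$. Then $j\ge0$ always, and $j\ge1$ if $n\in S$. Commanding the first group on and the second off gives $x\ge j$. The opposite command gives $x\le-j$. If thruster $n$ is healthy, commanding it on gives $x'\ge2k\varepsilon$, and commanding it off gives $x'\le0$. In all cases $-2k\varepsilon\le x'\le4k\varepsilon$.

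Measure time from a sampling instant. We have

$$
M(t)=M(0)+\int_0^tM\times AM+\tau\int_0^tx+\tau'\int_0^tx'. \tag{12}
$$

Since $\tau,\tau'$ are independent, the controller can compute $\int x$ and $\int x'$ from the history of $M$.

Given a nominal input $x_{\rm nom}$, let $s=\int(x-x_{\rm nom})$. The first relay uses the positive command if $s\le0$ at a sampling instant, and the negative command otherwise. If $|x_{\rm nom}|\le j$, then in each period $s$ moves toward zero or across it, by at most $2k\delta$. By induction, $|s|\le2k\delta$.

The second relay acts in the same way on $s'=\int(x'-x'_{\rm nom})$, using thruster $n$. If $0\le x'_{\rm nom}\le2k\varepsilon$, then $|\dot s'|\le4k\varepsilon$. If also $n\notin S$, then $|s'|\le4k\varepsilon\delta$.

By (12) and Grönwall's inequality, errors $O(\delta)$ in $\int x$ and $\int x'$ change $M$ by $O(\delta)$ on a fixed time interval.

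*Step 2: a backup maneuver and the choice of $\varepsilon$.* Use one bound $G$ for all $\varepsilon\le\varepsilon_0$. Let $\ell_0$ be the threshold of Lemma 2 for $\eta_0$. It does not depend on $\varepsilon$. The set $\mathcal E(\ell_0)$ contains a closed ball of some radius $3b>0$ about $M^\sharp=(\ell_0+1)\tau'$.

By Lemma 3(b), continuous dependence and compactness, there are finitely many inputs $x_{\rm nom}$ with values in $[-1,1]$ such that each point with $\|M\|\le\ell_0$ is steered by one of them to within $b$ of $M^\sharp$. Fix $\varepsilon\le\varepsilon_0$ so small that an additional torque of size at most $4k\varepsilon$ moves all these endpoints by at most $b$.

If $n\in S$, the first relay can reproduce these inputs. For small $\delta$ it adds an error of at most $b$, including the wait for the next sampling instant. Thus, if $n\in S$, the controller can steer any $M$ with $\|M\|\le\ell_0$ into $\mathcal E(\ell_0)$.

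*Step 3: the main maneuver.* Let $\eta=\min(\eta_0,\min_{|S|\le k}\eta_S)>0$. Let $\ell_1$ be the threshold of Lemma 2 for $\eta$. Take $x'_{\rm nom}$ from Lemma 4 with

$$
\bar x=2k\varepsilon,\qquad \Lambda=\ell_1+1,\qquad \sigma=\frac1{2(\ell_1+2)},
$$

and extend it by zero after $T_0$. Run both relays from $M(0)=0$, with $x_{\rm nom}=0$. Raise an *alarm* at a sampling instant if $|s'|>4k\varepsilon\delta$. Stop at the first alarm, or else at the first sampling instant after $T_0$.

Until then, $|s|\le2k\delta$ and $|s'|\le8k\varepsilon\delta$ for every $|S|\le k$. For small $\delta$, the stopping state therefore satisfies

$$
\|M\|\le\ell_1+2,\qquad |\psi(M)|\le1/(\ell_1+2).
$$

If there was no alarm, then also $\|M\|\ge\ell_1$, so $M\in\mathcal E(\ell_1)$. Switch to the controller of Theorem 1(i) with parameter $\eta$. It covers all $|S|\le k$.

If there was an alarm, then $n\in S$, so $\eta_S\ge\eta_0$. Either $\|M\|\ge\ell_0$ and $M$ is already in $\mathcal E(\ell_0)$, or Step 2 brings it there. Switch to the controller of Theorem 1(i) with parameter $\eta_0$.

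Before the switch, $\|M\|$ is bounded by a constant $\Omega_0$ that does not depend on $\Omega$. The claim follows with $\bar a=\eta/16$ and with $K$ the larger of the two error constants from Theorem 1(i).

(iii) Use $k+1$ thrusters with wrench $w$ and $k+1$ with wrench $-w$. By (4),

$$
\langle H_S\rangle=(k+1-|S|)\langle|y|\rangle>0 .
$$

The first relay now has $j\ge1$ for every $|S|\le k$, and there is no torque along $\tau'$. So Step 2 applies directly, with the prescribed ball in place of $\|M\|\le\ell_0$. Theorem 1(i) completes the proof.

(iv) We first recall the fact, due to [12], that for $n\le3k$ there are a unit vector $b$ and a set $S$ with $|S|\le k$ such that

$$
\sum_{i\in S}|b^Tf_i|\ge\sum_{i\notin S}|b^Tf_i|. \tag{13}
$$

The existence of such $b$ and $S$ is preserved under limits of the $f_i$. After adding zero vectors and perturbing, we may thus assume that $n=3k$ and that the projections of the $f_i$ onto a fixed plane are pairwise nonparallel. Three lines through the origin cut this plane into three double sectors, each containing $k$ projections. Let $S_l$ index the sector that is not adjacent to line $l$. Choose nonzero normals $b_l$ to the lines, within the plane, with $b_1+b_2+b_3=0$. For $i\in S_l$, the number $|b_l^Tf_i|$ is the sum of the other two such numbers. Hence

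$$
\sum_{l=1}^3\Big(\sum_{i\in S_l}|b_l^Tf_i|-\sum_{i\notin S_l}|b_l^Tf_i|\Big)=0,
$$

and one of the three terms yields (13).

Replace $b$ by $-b$ if necessary, so that $\sum_ib^Tf_i\le0$. Let thruster $i\in S$ be stuck on if $b^Tf_i<0$, and stuck off otherwise. By (13), for all commands,

$$
\sum_iu_i\,b^Tf_i\le\sum_{i\notin S}(b^Tf_i)^+-\sum_{i\in S}(b^Tf_i)^-\le0 .
$$

Generate the reference by $\ddot\chi=\bar a\,Rb$, and put $\tilde p=p-\chi$. Then

$$
\frac d{dt}\big[(Rb)^T\dot{\tilde p}\big]\le-\bar a+\bar\omega\|\dot{\tilde p}\| .
$$

By (2) and (11), $\limsup\|\dot{\tilde p}\|\le2\sqrt{(G+\bar a)r_s}$. In particular, the bracket is bounded. This forces $\bar a\le2\bar\omega\sqrt{(G+\bar a)r_s}$, which is the claim. ∎
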